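# A Dice Enterprise for Rational Functions via Inverse Binomial Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dice Enterprise turns rolls of a die with unknown law $\boldsymbol p$ into one roll with law $f(\boldsymbol p)$. The main result of Morina, Łatuszyński, Nayar and Wendland is that every real rational map between open probability simplices, with denominators that do not vanish on its domain, admits one. We give a short proof: add two classical unbiased estimators, choose the sample size so that their sum is nonnegative, and apply rejection sampling. With auxiliary uniform variables available, the number of rolls has exponential tails, uniformly on compact sets. When the input is a coin, a fixed sample size gives tails that are uniform in its bias. The original argument rests on a decomposition into ladders, which can fail for dice with three or more faces. Our proof for dice avoids it, and we prove the decomposition in exactly the cases where it holds. We also reprove in a few lines that a finitely supported integer valued random variable becomes strictly log-concave on its support after adding enough independent fair Bernoulli trials.

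## 1. Introduction

The study of exact simulation from a coin of unknown bias $p$ starts with von Neumann's procedure for extracting a fair bit [20]. Keane and O'Brien [10] determined the functions $f$ for which an $f(p)$-coin can be produced, and such a procedure is called a Bernoulli Factory. Mossel and Peres [14] treated rational functions by means of Pólya's theorem on positive forms [18]. Nacu and Peres [15] obtained exponential tails for analytic functions on closed intervals.

Morina, Łatuszyński, Nayar and Wendland [13] passed from coins to dice. Their main result is that every rational map
$$f:\Delta^m\to\Delta^v,\qquad m,v\ge1,$$
between open simplices can be simulated. For $m=1$, they also obtain exponential tails and a uniformly bounded expected number of tosses. They decompose $f$ into a distribution called a ladder [13, Theorem 3.1], build a Markov chain on it, and run Coupling From The Past. The analysis of the running time uses a theorem on log-concavity [13, Theorem 3.9].

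For $m\ge2$ this route has a gap. Pólya's theorem requires positivity on the closed simplex, and only positivity on the open simplex is available. Paes Leme and Schneider [17] found the same gap in [14], and their counterexample also refutes the ladder theorem as stated. Existence of a Dice Enterprise can be recovered by combining the Łojasiewicz inequality with Morina's multivariate Keane–O'Brien theorem [12] (see [17, Theorem 2.1], and also [16]). That theorem assembles infinitely many factories on growing subdomains, and its statement gives no tail bound.

In this paper we prove the main result of [13] directly, for all $m$ and $v$. A nonnegative polynomial has an unbiased estimator from $N$ rolls that is bounded below by $-O(1/N)$. A monomial has an unbiased estimator, due to Haldane [4], that is always strictly positive. We split a monomial off each numerator of $f$ and estimate it first. We then choose $N$ so large that the sum of the two estimates cannot be negative. Ladders, Markov chains and approximating sequences are not needed. The monomial is supplied by the Łojasiewicz inequality, whose proof we include.

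The ingredients are known. The polynomial estimator is a U-statistic [7]. Its error bound is essentially the one behind Pólya's theorem [18, 19], and we obtain it by the urn comparison of [2]. The link between unbiased estimators and coins appears in [11, 8], and the rejection step is a Bernoulli race [3]. The step we have not seen elsewhere is the use of Haldane's estimator to set the sample size. We also know of no earlier valid proof of exponential tails for all rational $f$ on the whole open simplex when $m\ge2$.

Section 2 fixes notation and states two lemmas. Section 3 presents the algorithm and the main theorem, and then treats the ladder and log-concavity theorems of [13]. Section 4 gives two examples that explain the restrictions in our statements. Appendix A proves the Łojasiewicz inequality, and Appendix B contains the remaining proofs.

## 2. Notation and Preliminaries

Let
$$\Delta^m=\Big\{\boldsymbol p=(p_0,\dots,p_m)\in(0,1)^{m+1}:\ \sum_j p_j=1\Big\},$$
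with closure $\bar\Delta^m$. Let $\Lambda_N$ be the set of vectors $\boldsymbol n=(n_0,\dots,n_m)$ of nonnegative integers with sum $N$. We write $\boldsymbol p^{\boldsymbol n}=\prod_jp_j^{n_j}$, denote the multinomial coefficient by $\binom N{\boldsymbol n}$, and put $(x)_k=x(x-1)\cdots(x-k+1)$.

A *form* is a homogeneous real polynomial. Every polynomial of degree at most $d$ agrees on the simplex with a unique form of degree $d$, obtained by multiplying its terms by powers of $\sum_jp_j$.

A map $f:\Delta^m\to\Delta^v$ is *rational* if each $f_i$ is a ratio of real polynomials whose denominator has no zero in $\Delta^m$. Since $\Delta^m$ is connected, the denominators can be taken positive. Clearing them gives
$$f_i=\frac{G_i}{C},\qquad C=G_0+\dots+G_v, \tag{1}$$
where the polynomials $G_i$ are positive on $\Delta^m$.

A *Dice Enterprise* for $f$ is an algorithm, not depending on $\boldsymbol p$, that reads independent rolls with law $\boldsymbol p$. For every $\boldsymbol p\in\Delta^m$ it must stop almost surely and return a value with law $f(\boldsymbol p)$. We write $\tau$ for the number of rolls it reads. As in [13], auxiliary uniform variables are available and are not counted in $\tau$. They can be generated from the die by von Neumann's procedure.

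The algorithm is *fast on* $S\subseteq\Delta^m$ if there are $c<\infty$ and $\rho<1$ such that $\mathbb P_{\boldsymbol p}(\tau>n)\le c\rho^n$ for all $n$ and all $\boldsymbol p\in S$.

### 2.1. Estimating a polynomial

For a form $F=\sum_{\boldsymbol a\in\Lambda_d}c_{\boldsymbol a}\boldsymbol p^{\boldsymbol a}$, a positive integer $N\ge d$ and $\boldsymbol n\in\Lambda_N$, put
$$\|F\|=\max_{\boldsymbol a}\frac{|c_{\boldsymbol a}|}{\binom d{\boldsymbol a}},\qquad \widehat F_N(\boldsymbol n)=\frac1{(N)_d}\sum_{\boldsymbol a\in\Lambda_d}c_{\boldsymbol a}\prod_{j=0}^m(n_j)_{a_j}. \tag{2}$$

**Lemma 2.1.** *Evaluated at the face counts of $N$ rolls, $\widehat F_N$ is unbiased for $F(\boldsymbol p)$. That is,*
$$F(\boldsymbol p)=\sum_{\boldsymbol n\in\Lambda_N}\binom N{\boldsymbol n}\widehat F_N(\boldsymbol n)\,\boldsymbol p^{\boldsymbol n}\qquad\text{on }\bar\Delta^m. \tag{3}$$
*Moreover, for every $\boldsymbol n\in\Lambda_N$,*
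$$|\widehat F_N(\boldsymbol n)|\le\|F\|,\qquad |\widehat F_N(\boldsymbol n)-F(\boldsymbol n/N)|\le\frac{d^2\|F\|}N. \tag{4}$$

In particular, if $F>0$ on $\bar\Delta^m$, then all coefficients in (3) are positive for all large $N$. This is Pólya's theorem.

### 2.2. A monomial lower bound

**Lemma 2.2** (Łojasiewicz inequality; see [1, Section 2.6]). *If a polynomial $G$ is positive on $\Delta^m$, then $G(\boldsymbol p)\ge(p_0\cdots p_m)^r$ on $\Delta^m$ for all sufficiently large integers $r$.*

For $m=1$ this follows by factoring out the zeros at the two endpoints. The general case is proved in Appendix A.

## 3. A dice enterprise for rational functions

### 3.1. Construction of the algorithm

Write $f$ as in (1). By Lemma 2.2 there is a monomial $Q=\boldsymbol p^{\boldsymbol b}$, of degree $s\ge1$, such that $G_i\ge Q$ on $\Delta^m$ for every $i$. To toss a $Q$-coin, roll the die $s$ times and declare heads if the rolls spell a fixed word with face counts $\boldsymbol b$.

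Express the polynomials
$$H_i=G_i-Q$$
as forms of a common degree $d\ge1$. By continuity they are nonnegative on $\bar\Delta^m$. Fix a positive integer $K\ge\max_i\|H_i\|$ and put $M=(v+1)(K+1)$.

> **Algorithm 1: Dice Enterprise**
>
> **Input:** a black box to sample from $\boldsymbol p\in\Delta^m$.
> **Output:** a sample from $f(\boldsymbol p)$.
>
> 1. Toss $Q$-coins until the second head appears. Let $T+1$ be the number of tosses.
> 2. Roll the die $N=Kd^2T$ more times. Let $\boldsymbol n$ be the face counts of these rolls.
> 3. Set $Z_i=\widehat{(H_i)}_N(\boldsymbol n)+1/T$ for $i=0,\dots,v$.
> 4. Output $i$ with probability $Z_i/M$. With the remaining probability, return to step 1.

The term $1/T$ has two roles. Its mean is $Q$, so it restores what was subtracted from $G_i$. Its value covers the error in (4), so $Z_i$ is never negative.

**Theorem 3.1** (Main theorem). *Let $m,v\ge1$ and let $f:\Delta^m\to\Delta^v$ be rational.*

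*(a) Algorithm 1 is a Dice Enterprise for $f$, and it is fast on every compact subset of $\Delta^m$.*

*(b) If $m=1$, then $f$ also has a Dice Enterprise that is fast on all of $\Delta^1$. In particular, its expected number of tosses is bounded uniformly in $\boldsymbol p$.*

Part (b) does not extend to general dice, by Example 2.

### 3.2. Ladders, and the special case of coins

A *fine ladder* [13] is a distribution of the form
$$\pi_{\boldsymbol n}(\boldsymbol p)=\frac{R_{\boldsymbol n}\,\boldsymbol p^{\boldsymbol n}}{C(\boldsymbol p)},\qquad \boldsymbol n\in\Omega\subseteq\Lambda_N,$$
where $R_{\boldsymbol n}>0$ and $C$ is a polynomial with no zero in $\bar\Delta^m$. It is *connected* if any two points of $\Omega$ are joined within $\Omega$ by steps of $\ell^1$-length $2$.

We say that $\pi$ *represents* $f$ if
$$f_i=\sum_{\boldsymbol n}\pi_{\boldsymbol n}\kappa_{\boldsymbol n,i}$$
for a stochastic matrix $\kappa$ that does not depend on $\boldsymbol p$. The products $\pi_{\boldsymbol n}\kappa_{\boldsymbol n,i}$ then have marginals $\pi$ and $f$, so they form a common disaggregation in the language of [13]. This is the equivalence on which the sampler of [13] relies: a draw from $\pi$ is converted into a draw from $f$ without knowing $\boldsymbol p$.

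The ladder theorem [13, Theorem 3.1] asserts that every rational $f$ has such a representation by a fine and connected ladder. It needs the following condition.

**Definition 3.2.** A rational map $f$ is *tame* if (1) can be chosen so that $C>0$ on $\bar\Delta^m$ and each $G_i$ is a finite sum of terms $\boldsymbol p^{\boldsymbol a}P(\boldsymbol p)$, each $P$ being a polynomial positive on $\bar\Delta^m$.

For instance, $f$ is tame if its numerators and denominators are positive on the closed simplex.

**Theorem 3.3.** *A rational map $f:\Delta^m\to\Delta^v$ is represented by a fine and connected ladder if and only if it is tame. In that case the ladder can be constructed explicitly, with $\Omega=\Lambda_N$ for any sufficiently large $N$. If $m=1$, every rational map is tame.*

For tame maps our argument is that of Mossel and Peres [14] with real weights. Applying Lemma 2.1 to the denominator fills all of $\Lambda_N$, which makes the thinning and connectivity arguments of [13] unnecessary. The block simulation of [14] then gives Theorem 3.1(b).

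### 3.3. Log-concavity

A positive sequence $a_0,\dots,a_N$ is *strictly log-concave* if $a_k^2>a_{k-1}a_{k+1}$ for $0<k<N$. For a distribution on the integers, we mean that its support is an interval on which this holds.

**Theorem 3.4.** *Let $F(x,y)$ be a form of degree $d$ with $F(t,1-t)>0$ for $0\le t\le1$. For all large $N$, the coefficients of $(x+y)^{N-d}F(x,y)$ are positive and strictly log-concave. Consequently:*

*(a) If $W$ is integer valued with finite support and $B_n\sim\mathrm{Bin}(n,1/2)$ is independent of $W$, then $W+B_n$ is strictly log-concave for all large $n$.*

*(b) If $m=1$ and $N$ is large, the ladder of Theorem 3.3 is strictly log-concave for every $\boldsymbol p\in\Delta^1$.*

Part (a) is [13, Theorem 3.9]. Eventual log-concavity goes back to Handelman [5], as recorded in [6]. The proof in [13] factors the generating polynomial and studies the discriminants of a quadratic and a cubic.

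Both [13] and [6] write the coefficients, for special $F$, as a binomial coefficient times a correction. Formula (3) does this for every $F$, with a correction that is a polynomial in $k/N$. The binomial coefficient is log-concave with a margin of at least $1/N$, while the correction costs only $O(1/N^2)$.

## 4. Examples

**Example 1** (A polynomial with no ladder). The first counterexample of this kind is in [17]. Here is a polynomial one. For $m\ge2$, let
$$f_0=(p_0-p_1)^2+p_2+\dots+p_m,\qquad f_1=1-f_0=p_0+p_1-(p_0-p_1)^2.$$
Then $f_0\ge p_2$ and $f_1\ge4p_0p_1$. So $f$ maps $\Delta^m$ to $\Delta^1$, and Algorithm 1 applies with $G_i=f_i$ and $Q=p_0p_1p_2$.

Suppose that a ladder of degree $N$ represents $f$. Then $f_0$ is a ratio of two forms of degree $N$ with nonnegative coefficients. Hence $f_0(\boldsymbol p')\le4^Nf_0(\boldsymbol p)$ whenever all ratios $p_j'/p_j$ lie in $[1/2,2]$. Take
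$$(p_0,p_1)=(1-\varepsilon)\big(\tfrac12,\tfrac12\big),\qquad (p_0',p_1')=(1-\varepsilon)\big(\tfrac34,\tfrac14\big),$$
with the same remaining coordinates. This gives $(1-\varepsilon)^2/4\le4^N\varepsilon$, which fails for small $\varepsilon$. The argument applies even if the denominator of the ladder is allowed to vanish on the boundary.

**Example 2** (No uniform bound for dice). Let $f=(p_0,p_1)/(p_0+p_1)$ on $\Delta^2$. Run any Dice Enterprise for $f$ at
$$\boldsymbol p=(\varepsilon,2\varepsilon,1-3\varepsilon)\quad\text{and}\quad\boldsymbol p'=(2\varepsilon,\varepsilon,1-3\varepsilon).$$
Use the same uniform variables, and obtain the second sequence of rolls from the first by exchanging faces $0$ and $1$.

Since $f_0(\boldsymbol p')-f_0(\boldsymbol p)=1/3$, the outputs differ with probability at least $1/3$. They agree if the first $n$ rolls all show face $2$ and the first run stops by then. Hence $\mathbb P_{\boldsymbol p}(\tau>n)\ge1/3-3\varepsilon n$ for all $n$, and $\mathbb E_{\boldsymbol p}\tau\to\infty$ as $\varepsilon\to0$.

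## 5. Conclusions

Every rational map between open simplices can be simulated by rejection sampling from blocks of rolls. A fixed block length suffices for tame maps, which include all rational maps of a coin. In general, a block length with exponential tails suffices.

Our aim has been a simple proof. Algorithm 1 is slow when $Q(\boldsymbol p)$ is small, and the sampler of [13] may be much quicker in practice when a ladder exists. We have not revisited the results specific to that sampler, such as its Peskun optimality.

## Appendix A: Background

We prove Lemma 2.2 by the standard method of deforming a minimisation problem until its critical values become eigenvalues of a polynomial matrix; compare [9].

**Proof of Lemma 2.2.** Put $q(\boldsymbol p)=p_0\cdots p_m$, so that $q\le1/4$ on $\Delta^m$. For $t\in q(\Delta^m)$ let
$$\psi(t)=\min\{G(\boldsymbol p)^2:\ \boldsymbol p\in\Delta^m,\ q(\boldsymbol p)=t\}.$$
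The minimum is over a compact set, so $\psi$ is positive. It is also bounded.

It suffices to find a nonzero polynomial $P(t,y)$ with $P(t,\psi(t))=0$ for all $t$. Indeed, since $\psi>0$, we may cancel powers of $y$ and assume $P(t,0)\not\equiv0$. For some constant $c$,
$$|P(t,0)|=|P(t,0)-P(t,\psi(t))|\le c\,\psi(t).$$
Hence there are $r$ and $t_0>0$ such that $\psi(t)\ge t^{2r}$ for $t\le t_0$. Thus $G\ge q^r$ where $q\le t_0$. On the compact set $\{q\ge t_0\}$, $G$ has a positive minimum, so the inequality holds there too once $r$ is large.

To find $P$, substitute $p_j=x_j^2$ with $x\in\mathbb R^{m+1}$. For $\lambda\ge1$ set
$$J=\Big(\sum_jp_j-1\Big)^2+(q-t)^2,\qquad \Phi=\sum_jx_j^D+\lambda G^2+\lambda^2J,\qquad V(\lambda,t)=\frac1\lambda\min_x\Phi,$$
where $D$ is even and exceeds the degrees in $x$ of $G^2$ and $J$.

For fixed $t$, we claim that $V(\lambda,t)\to\psi(t)$ as $\lambda\to\infty$. Evaluating $\Phi$ at a point that attains $\psi(t)$ gives $\limsup V\le\psi(t)$. At minimisers of $\Phi$ we therefore have $J\le V/\lambda\to0$. These minimisers stay bounded, and their limit points satisfy $\boldsymbol p\in\Delta^m$ and $q(\boldsymbol p)=t$. Since $V\ge G^2$ at a minimiser, $\liminf V\ge\psi(t)$.

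At a minimiser, the equation $\partial\Phi/\partial x_j=0$ expresses $x_j^{D-1}$ as a polynomial of lower total degree in $x$, with coefficients in $\mathbb R[\lambda,t]$. Repeated substitution reduces any polynomial to an $\mathbb R[\lambda,t]$-linear combination of the monomials whose exponents are all at most $D-2$. Let $e(x)$ be the column vector of these monomials. Reducing the entries of $\Phi e$ gives a matrix $A$ over $\mathbb R[\lambda,t]$ such that
$$\Phi(x)\,e(x)=A(\lambda,t)\,e(x)$$
at every minimiser.

One entry of $e(x)$ is $1$, so $\lambda V(\lambda,t)$ is an eigenvalue of $A(\lambda,t)$. Thus $y=V(\lambda,t)$ is a root of $\det(\lambda yI-A(\lambda,t))$, which is a nonzero polynomial in $(\lambda,t,y)$. Let $P(t,y)$ be the coefficient of its highest power of $\lambda$. Dividing by that power and letting $\lambda\to\infty$ gives $P(t,\psi(t))=0$. $\square$

## Appendix B: Proofs

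**Proof of Lemma 2.1.** For a word $w$ of length $d$ with face counts $\boldsymbol a$, put $h(w)=c_{\boldsymbol a}/\binom d{\boldsymbol a}$. Then $|h|\le\|F\|$. For every $\boldsymbol p\in\bar\Delta^m$, the mean of $h$ over $d$ independent rolls with law $\boldsymbol p$ is $F(\boldsymbol p)$.

Given $N$ rolls with counts $\boldsymbol n$, select $d$ of them in order, uniformly without replacement. A given word with counts $\boldsymbol a$ appears with probability $\prod_j(n_j)_{a_j}/(N)_d$, so the conditional mean of $h$ is $\widehat F_N(\boldsymbol n)$. This proves the first bound in (4). It also proves (3), because unconditionally the selected rolls are independent with law $\boldsymbol p$.

If we select with replacement instead, the conditional mean of $h$ is $F(\boldsymbol n/N)$. Some roll is selected twice with probability at most $d^2/(2N)$. Conditionally on no repetition, the selection is uniform without replacement. The two means therefore differ by at most $2\|F\|\cdot d^2/(2N)$. $\square$

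**Proof of Theorem 3.1(a).** Since $N=Kd^2T$, the bounds (4) give
$$K+1\ \ge\ Z_i\ \ge\ H_i(\boldsymbol n/N)-\frac{d^2K}N+\frac1T\ =\ H_i(\boldsymbol n/N)\ \ge\ 0.$$
So step 4 is well defined.

For $t\ge1$ we have $\mathbb P(T=t)=tQ^2(1-Q)^{t-1}$, and hence
$$\mathbb E[1/T]=Q^2\sum_{t\ge1}(1-Q)^{t-1}=Q.$$
The rolls in step 2 are fresh, so (3) applies conditionally on $T$. Therefore $\mathbb EZ_i=H_i+Q=G_i$, and each round outputs $i$ with probability $G_i/M>0$. The rounds are independent, so the algorithm stops almost surely and returns $i$ with probability $G_i/C=f_i$.

It remains to bound the tails. One round uses $L=s(T+1)+Kd^2T$ rolls. On a compact set $S\subset\Delta^m$, $Q$ is bounded away from zero and $C/M\ge2\eta$ for some $\eta>0$. Thus $T$ has exponential tails uniformly on $S$, and there is $\theta>0$ with $\mathbb Ee^{\theta L}\le1+\eta$ on $S$. It follows that
$$\mathbb E\big[e^{\theta L};\ \text{the round gives no output}\big]\le\mathbb Ee^{\theta L}-C/M\le1-\eta.$$
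Summing over the number of unsuccessful rounds,
$$\mathbb Ee^{\theta\tau}\le(1+\eta)\sum_{j\ge0}(1-\eta)^j=\frac{1+\eta}\eta.$$
Markov's inequality completes the proof. $\square$

**Proof of Theorem 3.3.** Suppose that $f$ is tame and $N$ is large. For each term $\boldsymbol p^{\boldsymbol a}P$ of $G_i$, Lemma 2.1 writes $P$ as a form of degree $N-\sum_ja_j$ with positive coefficients. It also applies to $C$, in degree $N$. On the simplex we obtain
$$G_i=\sum_{\boldsymbol n\in\Lambda_N}g_{i,\boldsymbol n}\,\boldsymbol p^{\boldsymbol n},\qquad C=\sum_{\boldsymbol n\in\Lambda_N}R_{\boldsymbol n}\,\boldsymbol p^{\boldsymbol n},\qquad g_{i,\boldsymbol n}\ge0,\quad R_{\boldsymbol n}>0. \tag{5}$$
By uniqueness of the form of degree $N$, we have $R_{\boldsymbol n}=\sum_ig_{i,\boldsymbol n}$. So the fine ladder $\pi_{\boldsymbol n}=R_{\boldsymbol n}\boldsymbol p^{\boldsymbol n}/C$ represents $f$, with $\kappa_{\boldsymbol n,i}=g_{i,\boldsymbol n}/R_{\boldsymbol n}$. It is connected, since any point of $\Lambda_N$ can be taken to $(N,0,\dots,0)$ by moving one unit at a time.

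Conversely, if a ladder represents $f$, then the polynomials $G_i=\sum_{\boldsymbol n}R_{\boldsymbol n}\kappa_{\boldsymbol n,i}\boldsymbol p^{\boldsymbol n}$ show that $f$ is tame.

Finally, let $m=1$ and $p=p_1$. Factor $G_i=p^{a_i}(1-p)^{b_i}P_i(p)$ with $P_i>0$ on $[0,1]$. After cancelling a common factor we may assume $\min_ia_i=\min_ib_i=0$. Then $C$ is positive at both endpoints, so $f$ is tame. $\square$

**Proof of Theorem 3.1(b).** The argument applies to every tame $f$. With the notation of (5), put $M'=\max_{\boldsymbol n}R_{\boldsymbol n}/\binom N{\boldsymbol n}$. Roll the die $N$ times. If the counts are $\boldsymbol n$, output $i$ with probability $g_{i,\boldsymbol n}/\big(M'\binom N{\boldsymbol n}\big)$, and repeat if there is no output.

A round outputs $i$ with probability $G_i/M'$, so the result has law $f(\boldsymbol p)$. The number of rounds is geometric, with success probability at least $\min_{\bar\Delta^m}C/M'>0$ for every $\boldsymbol p$. $\square$

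**Proof of Theorem 3.4.** Write $F=\sum_{j=0}^dw_jx^jy^{d-j}$. By (2) and (3), the coefficient of $x^ky^{N-k}$ in $(x+y)^{N-d}F$ is
$$a_k=\binom Nk\varphi_N(k/N),\qquad \varphi_N(t)=\sum_{j=0}^dw_j\frac{(Nt)_j\,(N-Nt)_{d-j}}{(N)_d}.$$
The polynomials $\varphi_N$ have degree at most $d$, and their coefficients converge to those of $F(t,1-t)$. For large $N$ they therefore have uniformly bounded coefficients and a uniform positive lower bound on $[0,1]$. In particular, all $a_k$ are positive.

The polynomial $\varphi_N(t-u)\varphi_N(t+u)-\varphi_N(t)^2$ is even in $u$ and vanishes at $u=0$. It is thus $O(u^2)$, uniformly in $N$, $t\in[0,1]$ and $|u|\le1$. Taking $t=k/N$ and $u=1/N$ gives, uniformly in $0<k<N$,
$$\frac{a_{k-1}a_{k+1}}{a_k^2}=\frac k{k+1}\cdot\frac{N-k}{N-k+1}\,\big(1+O(N^{-2})\big)\le\Big(1-\frac1N\Big)\big(1+O(N^{-2})\big).$$
This is less than $1$ for large $N$.

For (a), translate $W$ so that its smallest value is $0$, and let $d$ be its largest value. Put $w_j=\mathbb P(W=j)$. Since $w_0,w_d>0$, the form $F$ satisfies the hypothesis, and $\mathbb P(W+B_n=k)=2^{-n}a_k$ with $N=n+d$.

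For (b), apply the first assertion to $C$, written as a form in $(p,1-p)$. Multiplying $R_k$ by $p^k(1-p)^{N-k}/C(p)$ does not change the ratios $R_{k-1}R_{k+1}/R_k^2$. $\square$

## References

[1] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

[2] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

[3] Dughmi, S., Hartline, J. D., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. In *Proceedings of STOC 2017* 158–169.

[4] Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* **33** 222–225.

[5] Handelman, D. (1992). Spectral radii of primitive integral companion matrices and log concave polynomials. *Contemp. Math.* **135** 231–237. Cited through the account in [6].

[6] Handelman, D. (2011). Log concavity of $(1+x)^m(1+x^k)$. arXiv:1102.2961.

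[7] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

[8] Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* **43** 769–784.

[9] Jeronimo, G. and Perrucci, D. (2010). On the minimum of a positive polynomial over the standard simplex. *J. Symbolic Comput.* **45** 434–442.

[10] Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

[11] Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38** 441–452.

[12] Morina, G. (2021). *Extending the Bernoulli Factory to a Dice Enterprise*. PhD thesis, University of Warwick. Cited through the accounts in [16, 17].

[13] Morina, G., Łatuszyński, K., Nayar, P. and Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Ann. Appl. Probab.* **32** 327–359. Theorem numbers refer to arXiv:1912.09229.

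[14] Mossel, E. and Peres, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica* **25** 707–724.

[15] Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

[16] Paes Leme, R. and Schneider, J. (2023). Multiparameter Bernoulli factories. *Ann. Appl. Probab.* **33** 3987–4007.

[17] Paes Leme, R. and Schneider, J. (2026). Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595.

[18] Pólya, G. (1928). Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* **73** 141–145.

[19] Powers, V. and Reznick, B. (2001). A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra* **164** 221–229.

[20] von Neumann, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12** 36–38.
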